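# On Sharp Error Bounds for Neural Network Approximation in Different Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single hidden layer networks with $n$ neurons and a smooth non-polynomial activation function approximate $r$ times differentiable functions of $d$ variables with a worst case order between $n^{-r/d}$ and $n^{-r/(d-1)}$. Writing the order as $n^{-r/\kappa_d}$, we determine all sequences $(\kappa_d)$ that an activation function can have. They are exactly those with $d-1\le\kappa_d\le d$ and $\kappa_{d+1}\le\kappa_d+1$, and each is attained by a real analytic, strictly increasing sigmoid function. The error bounds are given by moduli of smoothness. Counterexamples show their sharpness, without a logarithmic loss if $\kappa_d<d$. In particular, for every $d_0$ there is an activation function that is essentially no better than polynomials in up to $d_0$ variables, but as good as arbitrary ridge functions in more than $d_0$ variables.

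## 1 Introduction

For an activation function $\sigma:\mathbb R\to\mathbb R$, the networks with $d$ inputs and $n$ hidden neurons form the set
$$\mathcal M_n=\Big\{\sum_{k=1}^n a_k\sigma(\mathbf w_k\cdot\mathbf x+c_k):\ a_k,c_k\in\mathbb R,\ \mathbf w_k\in\mathbb R^d\Big\}.$$
For continuous $\sigma$, the union of these sets is dense if and only if $\sigma$ is not a polynomial [6]. The quantitative question is which orders of approximation an activation function can provide, see [13, Section 6].

Two general bounds are known for functions of smoothness $r$. Mhaskar [12] obtained the order $n^{-r/d}$ for smooth activation functions, see [2, 7] for recent versions with prescribed inner weights. Maiorov [8] proved that even sums of $n$ arbitrary ridge functions cannot do better than $n^{-r/(d-1)}$.

Both ends of this range occur. For the logistic function $\sigma_{\log}(x)=1/(1+e^{-x})$, Maiorov and Meir [9] showed that $n^{-r/d}$ is sharp up to a logarithm. Maiorov and Pinkus [10] constructed an analytic sigmoid function with the order $n^{-r/(d-1)}$. Goebbels expressed the upper bound through moduli of smoothness and condensed the logistic lower bound to single counterexamples, first for one variable [3] and then for several [4].

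In these examples, an activation function stays at the same end of the range in every dimension. There is a natural explanation. A polynomial of degree less than $m$ is a sum of $m^{d-1}$ ridge polynomials, so it should cost $m^{d-1}$ times as many neurons as a univariate one. For upper bounds this principle is correct, see Petrushev [14]. If it also held for lower bounds, multivariate sharpness would follow from univariate sharpness.

We show that it fails for lower bounds as badly as possible. Let $n^{-r/\kappa_d}$ be the order in dimension $d$. Besides the two bounds above, the only restriction is
$$\kappa_{d+1}\le\kappa_d+1 .$$
For example, $\kappa_1=\kappa_2=1$ is possible. Then a single ridge polynomial of degree $m$ can require $cm/\log m$ neurons, while every sum of such polynomials in the plane requires only $O(m)$. A comparable saving is known for Boolean circuits [16].

Section 2 states the results and proves that the restrictions are necessary. Section 3 constructs the activation function. As in [10], it stores a countable set of polynomials. However, each polynomial is split into shares by the Reed–Solomon form of Shamir's secret sharing [15, 11], and the shares are hidden below much larger terms.

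Section 4 proves sharpness for unrestricted weights. We show that whatever a network does with the shares can be imitated by a tiny change of the larger terms, up to a remainder with few parameters. The larger terms are chosen so that tiny changes create no new sign patterns. The patterns are counted with tools of Warren [17], Bartlett and Williamson [1], and Maiorov [8].

## 2 Notation and Direct Estimates

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We put $X^p(\Omega)=L^p(\Omega)$ for $1\le p<\infty$ and $X^\infty(\Omega)=C(\overline\Omega)$. The distance from $f$ to a set $S$ in this space is $E(S,f)_{p,\Omega}$, and $\omega_r(f,\delta)_{p,\Omega}$ is the $r$th modulus of smoothness. For the polynomials $P_k$ of degree at most $k\ge r$ one has, see [5],
$$E(P_k,f)_{p,\Omega}\le C\,\omega_r(f,1/k)_{p,\Omega}.\tag{2.1}$$

We call $\sigma$ *regular* if it is continuous and, on some open interval, infinitely differentiable but not a polynomial. Its *Jackson exponent* $\kappa_d(\sigma)$ is the infimum of all $\kappa>0$ with the following property. For every $r\in\mathbb N$ there is a constant $C$ such that, with $\Omega=(-1,1)^d$,
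$$E(\mathcal M_n,f)_{\infty,\Omega}\le C\big[\omega_r(f,n^{-1/\kappa})_{\infty,\Omega}+n^{-r/\kappa}\|f\|_\infty\big],\qquad n\in\mathbb N,\ f\in C(\overline\Omega).\tag{2.2}$$

**Theorem 2.1 (Characterization of Jackson Exponents).** *A sequence $(\kappa_d)_{d\ge1}$ is the sequence of Jackson exponents of a regular activation function if and only if*
$$d-1\le\kappa_d\le d\quad\text{and}\quad\kappa_{d+1}\le\kappa_d+1\qquad\text{for all }d.\tag{2.3}$$
*The activation function can be chosen real analytic, strictly increasing and sigmoid.*

Sufficiency follows from a more precise result. An *abstract modulus of smoothness* is a continuous, increasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.

**Theorem 2.2 (Prescribed Orders in All Dimensions).** *Let (2.3) hold with $\kappa_1>0$, and put*
$$\varphi_d(x)=\begin{cases}x^{-1/\kappa_d},&\kappa_d<d,\\ \big(x(1+\log_2x)\big)^{-1/d},&\kappa_d=d.\end{cases}$$
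*Arbitrarily close to $\sigma_{\log}$ in the sup-norm there is a real analytic $\sigma$ with $\sigma'>0$, $\sigma(-\infty)=0$ and $\sigma(\infty)=1$ such that the following holds for all $d$, $r$ and $\Omega$, with constants $C,c>0$ and $n_0$ independent of $n$ and $f$.*

*(a) For $1\le p\le\infty$, $f\in X^p(\Omega)$ and $n\ge n_0$,*
$$E(\mathcal M_n,f)_{p,\Omega}\le C\,\omega_r(f,n^{-1/\kappa_d})_{p,\Omega}.$$

*(b) For every $n$ there is an $f$ with $\|f\|_{C^r(\overline\Omega)}\le1$ and $E(\mathcal M_n,f)_{1,\Omega}\ge c\,\varphi_d(n)^r$.*

*(c) For each abstract modulus of smoothness with $\omega(\delta)/\delta\to\infty$ as $\delta\to0+$, there is an $f_\omega\in C(\overline\Omega)$ with*
$$\omega_r(f_\omega,\delta)_{\infty,\Omega}=O(\omega(\delta^r))\quad\text{and}\quad E(\mathcal M_n,f_\omega)_{1,\Omega}\ne o\big(\omega(\varphi_d(n)^r)\big).$$

In (b) and (c), smoothness is measured in the strongest norm and the error in the weakest. Hence both statements hold for every $p$.

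**Corollary 2.3 (Dimensions of Sharpness).** *For regular $\sigma$, the set $\{d:\kappa_d(\sigma)=d\}$ is empty, equal to $\mathbb N$, or of the form $\{1,\dots,d_0\}$. Every $d_0$ occurs, even with $\kappa_d(\sigma)=d-1$ for all $d>d_0$.*

In the last case, approximation in $d_0+1$ variables has the same exponent as approximation in $d_0$ variables.

*Proof of Theorem 2.1.* For $\kappa_1>0$, sufficiency follows from Theorem 2.2. If $\kappa_1=0$, then (2.3) forces $\kappa_d=d-1$. This case is covered by the function of [10], for which every sum of $n$ continuous ridge functions lies in the closure of $\mathcal M_{3n}$.

Now let $\sigma$ be regular. The bound $\kappa_d(\sigma)\le d$ is the direct estimate of [4, Section 2]. By the equivalence of moduli and K-functionals [5], inequality (2.2) is equivalent to
$$E(\mathcal M_n,f)_{\infty,\Omega}\le Cn^{-r/\kappa}\|f\|_{C^r}.\tag{2.4}$$
For $d\ge2$, the worst case $L^2$ error of sums of $n$ ridge functions on the unit ball of $W_2^{r+d}$ is at least $cn^{-(r+d)/(d-1)}$, see [8]. Since $W_2^{r+d}\subset C^r$, inequality (2.4) gives $r/\kappa\le(r+d)/(d-1)$. Letting $r\to\infty$, we get $\kappa\ge d-1$.

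Finally, assume (2.4) in dimension $d$ for all $r$. Let $\|f\|_{C^r}\le1$ on $[-1,1]^{d+1}$. Periodic extension and Jackson's theorem give a trigonometric polynomial with frequencies of length at most $m$ that is within $O(m^{-r})$ of $f$. The absolute values of its coefficients have sum $O(m^{d+1})$.

Write $\mathbf x=(\mathbf x',\mathbf y)$ with $\mathbf y\in[-1,1]^2$, and let $\mathbf e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. For $0\le\varrho\le m$, the function $\vartheta\mapsto\exp(\mathrm i\varrho\,\mathbf e(\vartheta)\cdot\mathbf y)$ is bounded by $e^{3m}$ for $|\operatorname{Im}\vartheta|\le1$. Its $k$th Fourier coefficient is thus at most $e^{3m-|k|}$. Trigonometric interpolation at $8m+1$ equidistant angles $\vartheta_j$ therefore has error $O(e^{-m})$, and its fundamental functions are bounded by $1$. Applying this to every frequency and taking real parts, we obtain
$$f(\mathbf x)=\sum_{j=0}^{8m}f_j\big(\mathbf x',\mathbf e(\vartheta_j)\cdot\mathbf y\big)+O(m^{-r}),\qquad \|f_j\|_{C^{r'}(\mathbb R^d)}=O(m^{r'+d+1})\ \text{ for every }r'.$$
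Let $\varepsilon>0$. By (2.4) on $[-2,2]^d$, with $r'$ large, $\lceil m^{\kappa+\varepsilon}\rceil$ neurons approximate $f_j$ within $O(m^{d+1-r'\varepsilon/\kappa})=O(m^{-r-1})$. So $O(m^{\kappa+1+\varepsilon})$ neurons approximate $f$ within $O(m^{-r})$. This proves $\kappa_{d+1}(\sigma)\le\kappa_d(\sigma)+1$. ∎

The rest of the paper proves Theorem 2.2. Its direct estimate rests on the following algebraic lemma.

Let $s\ge1$, $m\ge2$, $h=m^{s-1}$ and $Q\ge2h$. A *tuple* is a list $\mathbf p=(p_1,\dots,p_Q)$ of univariate polynomials of degree less than $m$. It is a *null tuple* if each coefficient of $p_i$, as a function of $i$, is a polynomial of degree less than $Q-h$. Put
$$\mathbf v_i=(1,i,i^m,\dots,i^{m^{s-2}})\in\mathbb R^s,\qquad \Delta_i=(-1)^i\binom{Q-1}{i-1},\qquad \mathcal D\mathbf p(\mathbf x)=\sum_{i=1}^Q\Delta_i\,p_i(\mathbf v_i\cdot\mathbf x),$$
where $\mathbf v_i=1$ for $s=1$.

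**Lemma 2.4 (Shares of a Polynomial).** *The map $\mathcal D$ annihilates null tuples, and its range is $P_{m-1}$ on $\mathbb R^s$. For every tuple $\mathbf p$ and every set $B$ of $h$ indices, there is a tuple $\mathbf p^B$, depending linearly on $\mathbf p$, such that $p_i^B=0$ for $i\notin B$ and $\mathbf p-\mathbf p^B$ is a null tuple.*

*Proof.* For $j<m$ we have
$$(\mathbf v_i\cdot\mathbf x)^j=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,i^{l(\alpha)}\mathbf x^\alpha,\qquad l(\alpha)=\alpha_2+\alpha_3m+\dots+\alpha_sm^{s-2}<h .$$
For fixed $j$, the numbers $l(\alpha)$ are distinct. The weights $\Delta_i$ annihilate polynomials in $i$ of degree at most $Q-2$, which gives the first claim. The functionals $\mathbf c\mapsto\sum_i\Delta_ic_ii^l$, $0\le l<h$, are linearly independent, which gives the second. To obtain $\mathbf p^B$, interpolate each coefficient at the $Q-h$ indices outside $B$ and subtract the resulting null tuple. ∎

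## 3 Construction of the Activation Function

Fix a sequence as in Theorem 2.2. By (2.3), $\kappa_d$ is non-decreasing, and $\gamma_d=\kappa_d-d+1\in[0,1]$ is non-increasing.

**Types and families.** A *type* is a pair $\theta=(s,m)$ with $s\ge1$ and $m\ge2$. It comes with
$$h=m^{s-1},\qquad Q=\lceil2m^{\kappa_s}\rceil,\qquad\text{so that}\qquad h/Q\le\tfrac12m^{-\gamma_s}\le\tfrac12.\tag{3.1}$$
If $Q\le2q$, then $m\le q^{1/\kappa_1}$ and $2^{s-1}\le q$. We can therefore number the types in order of non-decreasing $Q$. Comparison with the types $(1,2),\dots,(1,a+1)$ shows that the $a$th type has $Q\le2(a+1)$. For this type define
$$\tau_{\theta,i}(t)=2^{-a}\Big(1+\frac{i+t}{Q+1}\Big),\qquad 1\le i\le Q,\quad 0\le t\le\tfrac12 .$$
The ranges $I_{\theta,i}$ of these maps are pairwise disjoint closed intervals in $(0,1)$.

A *family* is a function
$$W(\tau,y)=(1-u^2)\,W^\flat(\tau,u),\qquad u=\tanh y,$$
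where $W^\flat$ is defined on $[0,2]\times[-1,1]$. It is *balanced* for $\theta$ if, for every $t$, the Taylor polynomials of degree $m-1$ of the functions $W(\tau_{\theta,i}(t),\cdot)$ at $0$ form a null tuple. This is equivalent to the same condition for $W^\flat$, since the two sets of Taylor coefficients are related by an invertible matrix independent of $i$.

The construction has stages $\ell=1,2,\dots$. At stage $\ell$ we put $q=3\ell^2$ and use the following terms.

- A type is *small* if $Q\le2q$. The largest $m$ of a small type is $m_\ell$.
- The *blocks* are the intervals $I_{\theta,i}$ of small types, the point $2$, and $[0,2^{-a}]$, where $a$ is the number of small types. The last block contains the intervals of all other types.
- We put $k_\ell=2q+m_\ell$ and $\|W\|_\ell=\|W^\flat\|_{C^{k_\ell}}$.
- The space $\mathcal F_\ell$ consists of the families that are balanced for all types and for which $W^\flat\in C^\infty$ is, over each block, a polynomial of degree less than $q$ in $\tau$ and less than $q+m_\ell$ in $u$.

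The norms and the spaces $\mathcal F_\ell$ increase with $\ell$. Since $\partial_y=(1-u^2)\partial_u$,
$$|\partial_y^jW(\tau,y)|\le C(j)\,e^{-2|y|}\,\|W\|_\ell,\qquad j\le k_\ell.\tag{3.2}$$

**Lemma 3.1 (Interpolation).** *There is a constant $C_\ell$ with the following property. Let $U$ be balanced for the small types, with $U^\flat\in C^{k_\ell}$. Given at most $q$ points $(\tau,y)$ with $\tau$ in the blocks, there is a $U'\in\mathcal F_\ell$ that agrees with $U$ at these points and satisfies $\|U'\|_\ell\le C_\ell\|U\|_\ell$.*

*Proof.* Interpolate $U^\flat$ in $u$ at the given values $\tanh y$ and at $0$ with multiplicity $m_\ell$. On $[0,2^{-a}]$, also interpolate in $\tau$ at the given first coordinates in this block. For a small type $\theta$, interpolate in $t$ at all $t$ for which some $\tau_{\theta,i}(t)$ is a given first coordinate, using the same operator for every $i$. Interpolation at no points gives zero.

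The coefficients in the Newton forms are mixed divided differences of order less than $k_\ell$. They are bounded by $\|U\|_\ell$, however close the points are. Join the polynomials by fixed smooth cutoffs in $\tau$ to obtain $U'$.

For a small type, the new Taylor tuples are linear combinations of old ones. For any other type, their coefficients are polynomials in $i$ of degree less than $q<Q/2\le Q-h$. Thus $U'$ is balanced for all types. ∎

**Groups and windows.** To each $G\in\mathbb N$, called a *group*, assign one of the first $G$ types $\theta=(s,m)$ and a polynomial $f_G\in P_{m-1}$ on $\mathbb R^s$ with rational coefficients. Do this so that every such pair occurs infinitely often. The type of $G$ is small at stage $G$.

The pairs $(G,i)$, $1\le i\le Q$, are called *windows*. Number them lexicographically by $\nu=1,2,\dots$, and put $\tau_\nu=\tau_{\theta,i}(1/(G+2))$. For integers $z_0=0<z_1=2<z_2<\cdots$ and a family $W$, both still to be chosen, let
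$$W_0(x)=W(2,x),\qquad W_\nu(x)=e^{-3z_\nu/2}\,W\big(\tau_\nu,z_\nu^2(x-z_\nu)\big),\qquad \sigma=\sigma_{\log}+\sum_{\nu\ge0}W_\nu .\tag{3.3}$$

We need three kinds of auxiliary families. Fix a smooth $\zeta$ with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. Choose $\psi_G\in C_c^\infty(0,\frac12)$ equal to $1$ at $1/(G+2)$ and to $0$ at $1/(G'+2)$ for $G'\ne G$. By Lemma 2.4, there is a tuple $\hat{\mathbf p}$ with $\mathcal D\hat{\mathbf p}=f_G$. For $0<\rho=\rho_G\le1$, define the shares of $G$ by
$$p_i(y)=\rho^{m-1/2}\,\hat p_i(y/\rho).$$
Their coefficients are $O(\rho^{1/2})$. Let $\tilde p_i$ be the polynomial of degree less than $m$ for which $(1-u^2)\tilde p_i(u)=p_i(y)+O(y^m)$. For $\eta>0$ and a set $B$ of $h$ indices, put
$$S_G(\tau_{\theta,i}(t),y)=\psi_G(t)(1-u^2)\tilde p_i(u),\qquad Z_G^{B,\eta}(\tau_{\theta,i}(t),y)=\psi_G(t)\,\zeta(|y|/\eta)\,p_i^B(y),$$
and let both be zero for all other $\tau$. They vanish at the $\tau_\nu$ of all other groups, and they tend to zero in each norm $\|\cdot\|_\ell$ as $\rho\to0$. By Lemma 2.4, *the difference $S_G-Z_G^{B,\eta}$ is balanced for all types*.

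Suppose the Taylor tuple of $W$ at the points $\tau_{(G,i)}$ differs from $\mathbf p$ by a null tuple. Then Lemma 2.4 and Taylor's theorem give
$$\Big|f_G(\mathbf x)-\rho^{1/2-m}\sum_{i=1}^Q\Delta_i\,W(\tau_{(G,i)},\rho\,\mathbf v_i\cdot\mathbf x)\Big|\le C(G)\,\rho^{1/2}\|W\|_G,\qquad|\mathbf x|\le G.\tag{3.4}$$

The third kind of family transfers the tails of $W_\nu$ to $W_0$. For $\nu,j\ge1$ let
$$T_{\nu,j}(\tau,x)=\zeta(3-\tau)\,\big[1-\zeta(|x-z_\nu|-j+1)\big]\,W_\nu(x).$$
It vanishes for $\tau\le1$, so it is balanced. Uniformly in $j$,
$$\|T_{\nu,j}\|_\ell\le C(\ell)\,z^{2k_\ell}e^{-z^2}\|W\|_\ell\qquad\text{if }z=z_\nu\ge4(k_\ell+1).\tag{3.5}$$
Indeed, its derivatives of order at most $k_\ell$ vanish for $|x-z|\le1$. Elsewhere they are $O(z^{2k_\ell}e^{-2z^2|x-z|}\|W\|_\ell)$ by (3.2), and $|x|\le2z|x-z|$. Passing to $T_{\nu,j}^\flat$ costs a factor $O(e^{2(k_\ell+1)|x|})=O(e^{z^2|x-z|})$. The resulting bound tends to zero as $|x|\to\infty$, so $T^\flat_{\nu,j}$ is $C^{k_\ell}$ up to $u=\pm1$.

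**Test functionals.** Let $d\ge1$ and $n\ge2$. Two large integers $\Gamma_0=\Gamma_0(d)$ and $\Gamma=\Gamma(d,\kappa_1)$ are specified in Section 4. They do not depend on any choice made in the construction. Put
$$M_0=\lceil n^{1/\kappa_d}\rceil,\qquad L=\Gamma\big\lceil\max\{M_0,(n\log_2n)^{1/d}\}\big\rceil,\qquad N=L^d,\qquad M=\Gamma_0L .$$
We call a quantity *polynomially bounded* if it is at most $n^C$ for $n\ge\Gamma$, where $C$ depends only on $d$ and $\kappa_1$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Lemma 3.2 (Nodes).** *There are polynomially bounded integers $K\ge M$, $K'$, $R$ and a set $\Xi\subset\frac1{K'}\mathbb Z^d$, consisting of one node in each half-open cell of side $1/K$ of $[-1,1)^d$, with the following properties.*

*(i) An affine function $A$ satisfies $|A|<R^{-1}\max_\Xi|A|$ at no more than $d$ nodes.*

*(ii) There are weights $|\lambda_{\mathbf x}|\le2K^{-d}$ with $\sum_{\mathbf x\in\Xi}\lambda_{\mathbf x}\pi(\mathbf x)=\int_{\mathbb B}\pi$ for all $\pi\in P_D$, where $D=2M+\lceil n^{1/\kappa_1}\rceil$.*

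*Proof.* On $[-1,1]^d$, the Markov and Nikolskii inequalities give $\|\nabla\pi\|_\infty\le CD^{2d+2}\|\pi\|_1$. If $K$ is a large constant multiple of $D^{2d+2}$, every choice of one node per cell therefore satisfies $\|\pi\|_1\le2K^{-d}\sum_\Xi|\pi|$. The Hahn–Banach theorem gives (ii).

Let $K'=K((2K)^{d^2}+1)$. A hyperplane contains at most the fraction $K/K'$ of the lattice points of a cell. So the nodes can be chosen successively outside the affine hulls of all sets of at most $d$ earlier nodes. Any $d+1$ nodes then have an affine determinant of modulus at least $K'^{-d}$. Cramer's rule gives (i) with $R=CK'^d$. ∎

Fix a non-zero $\chi\in C_c^\infty((0,1/d)^d)$ with $0\le\chi\le1$. The $N$ functions $\chi_\mu(\mathbf x)=\chi(L\mathbf x-\mu/d)$, $\mu\in\{0,\dots,L-1\}^d$, have disjoint supports in $\mathbb B$. Let $\pi_\mu\in P_M$ be the image of $\chi_\mu$ under a linear Jackson operator on $[-1,1]^d$. All sums $\sum\pm\chi_\mu$ have Lipschitz constant $O(L)$. Applying Jackson's estimate to them gives
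$$\sum_\mu|\pi_\mu-\chi_\mu|\le C(d)/\Gamma_0\quad\text{on }[-1,1]^d.\tag{3.6}$$
The test functionals are
$$\Lambda_\mu(g)=\sum_{\mathbf x\in\Xi}\lambda_{\mathbf x}\pi_\mu(\mathbf x)g(\mathbf x).$$
The pair $(d,n)$ is treated at stage $\ell=n|\Xi|$. Since $|\Xi|\ge2^d$, each stage treats finitely many pairs. We also put $\mathcal E_{d,n}=\{(2R)^{-i}:0\le i\le n\}$.

For a family $H$, a *model function* is a function $g_1+\dots+g_5$ on $\Xi$ of the following form.

- $g_1=\sum_{k=1}^na_k\big(\sigma_{\log}+\sum_{z_\nu<\ell}H_\nu\big)\circ A_k$, with affine $A_k$ and with $H_\nu$ defined as in (3.3).
- $g_2=\sum_{k=1}^{2n}a_k'\,\mathbf 1_{\Xi_k}\,H(\tau_{\nu_k},A'_k(\cdot))$, with windows $\nu_k$ and affine $A_k'$. Each $\Xi_k$ is a set $\{\mathbf x\in\Xi:|A(\mathbf x)|\le1\}$ for some affine $A$.
- $g_3\in P_{M_0}$.
- $g_4$ is a sum of at most $M_0^{d-1}/2$ ridge polynomials of degree at most $n^{1/\kappa_1}$.
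- $g_5$ is supported on at most $2dn$ nodes.

Let $\Sigma_{d,n}(H)$ be the set of all $\mathbf b\in\{-1,1\}^N$ for which some model function $g$ satisfies $b_\mu\Lambda_\mu(g)>0$ for more than $3N/4$ indices $\mu$. These inequalities are strict. Hence a sufficiently small change of $H$ removes no element of $\Sigma_{d,n}(H)$.

**The recursion.** We choose families $F_\ell$ and numbers $\beta_\ell>0$ with
$$\beta_\ell\le\beta_{\ell-1}/2,\qquad\beta_{\ell-1}\le2^{-\ell}5^{-k_\ell},$$
starting from a small $\beta_0$. We write
$$H_\ell=\sum_{j\le\ell}F_j+\sum_{G<\ell}S_G,\qquad W=\sum_{\ell\ge1}(F_\ell+S_\ell).$$
The bounds below ensure that the series converges in every norm and that $\|W\|_\ell\le\|H_\ell\|_\ell+1$. We use this upper bound for $\|W\|_\ell$ in (3.4) and (3.5). Stage $\ell$ has four steps.

1. Among all $F_\ell\in\mathcal F_\ell$ with $\|F_\ell\|_\ell<\beta_{\ell-1}/6$, take one that maximizes the sum of the numbers $|\Sigma_{d,n}(H_\ell)|$ over the pairs treated at this stage.

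2. Small changes remove no element of these sets, so by maximality they add none. Choose $\beta_\ell$ such that, for these pairs,
$$\Sigma_{d,n}(H_\ell+U')=\Sigma_{d,n}(H_\ell)\qquad\text{for all }U'\in\mathcal F_\ell\text{ with }\|U'\|_\ell\le C_\ell\beta_\ell.\tag{3.7}$$

3. For $G=\ell$, choose $\rho_G$ so small that $\rho_G|\mathbf v_i|G\le1$ for all $i$, the right side of (3.4) is at most $1/G$, and
$$\|S_G\|_\ell\le\beta_\ell/6,\qquad\|S_G-Z_G^{B,\eta}\|_\ell\le\beta_\ell/6 .$$
The last bound is required for all $B$ and all $\eta$ in the sets $\mathcal E_{d,n}$ of the pairs treated so far.

4. If $\ell=z_{\nu-1}$ for some $\nu\ge2$, choose $z_\nu\ge4(k_\ell+1)$ so large that the right side of (3.5) is at most $\beta_\ell/6$. Also require $z_\nu>4Rz_{\nu-1}$ for all pairs treated so far, and $2^Q\rho_G^{-m}e^{-z_\nu/2}\le1/G$ for the group $G$ of $\nu$.

Each step uses only earlier choices. All $z_\nu<\ell$ are known in step 1. In step 4, $\rho_G$ is known because $G\le\nu\le z_{\nu-1}$.

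**Lemma 3.3 (Properties of $\sigma$).** *For small $\beta_0$, the function $\sigma$ is real analytic, satisfies $\sigma'>0$, has limits $0$ and $1$, and differs from $\sigma_{\log}$ by $O(\beta_0)$. For every type $(s,m)$, each polynomial in $P_{m-1}$ on $\mathbb R^s$ is a locally uniform limit of networks with $2Q+1$ neurons.*

*Proof.* The functions $F_\ell^\flat(\tau_\nu,\cdot)$ and $S_\ell^\flat(\tau_\nu,\cdot)$, and likewise those at $\tau=2$, are polynomials of degree less than $k_\ell$. They are bounded by $\beta_{\ell-1}$ on $[-1,1]$, hence by $5^{k_\ell}\beta_{\ell-1}\le2^{-\ell}$ for complex $|u|\le2$. So $W(\tau_\nu,y)$ is holomorphic and bounded, uniformly in $\nu$, where $|\tanh y|<2$. This set contains a neighborhood of $\mathbb R$ and the half-planes $|\operatorname{Re}y|\ge1$. Thus (3.3) converges uniformly in a complex neighborhood of each real point.

Since $\|W\|_1\le\beta_0$, inequality (3.2) gives
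$$|W_\nu(x)|+|W_\nu'(x)|\le C\beta_0(1+z_\nu^2)e^{-z_\nu/2}e^{-|x|}.$$
As $\sigma_{\log}'(x)\ge e^{-|x|}/4$, the first assertion follows.

Let $|y|\le1$ and $x=z_\nu+y/z_\nu^2$. At distance at least $1$ from its center, the term with index $\nu'$ in (3.3) is $O(e^{-3z_{\nu'}/2}e^{-2|x|})$. Using $\sigma_{\log}(x)+\sigma_{\log}(-x)=1$, we get
$$W(\tau_\nu,y)=e^{3z_\nu/2}\big(\sigma(x)+\sigma(-x)-1\big)+O(e^{-z_\nu/2})$$
with an absolute constant. Estimate (3.4) applies to $W$, because $\sum F_\ell$ is balanced and only $S_G$ contributes shares at group $G$. By steps 3 and 4, for $G\ge2$ a network with $2Q+1$ neurons is within $O(1/G)$ of $f_G$ on $|\mathbf x|\le G$. Every polynomial with rational coefficients occurs for arbitrarily large $G$. ∎

*Proof of Theorem 2.2(a).* The type $(d,m)$ has $2Q+1\le7m^{\kappa_d}$. Take $m=\lfloor(n/7)^{1/\kappa_d}\rfloor$ and combine Lemma 3.3 with (2.1). ∎

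## 4 Sharpness due to Counterexamples

Fix $d$ and $n\ge\Gamma$, and let $\ell=n|\Xi|$. The next lemma is the central step. It is also where the monotonicity of $\gamma_d$ is used.

**Lemma 4.1 (Networks Are Model Functions).** *For every $g\in\mathcal M_n$ there is a $U'\in\mathcal F_\ell$ with $\|U'\|_\ell\le C_\ell\beta_\ell$ such that $g|_\Xi$ is a model function for $H_\ell+U'$.*

*Proof.* Let $g=\sum_{k=1}^na_k\,\sigma\circ A_k$. Let $\nu^*$ be the first index with $z_{\nu^*}\ge\ell$, and call the windows $\nu>\nu^*$ *late*. Since $\nu^*<\ell$, the windows up to $\nu^*$ belong to groups $G<\ell$.

*One late window per neuron.* The centers of late windows were chosen at stages $\ge\ell$. Hence
$$J_\nu=[z_\nu-\ell-2,\ z_\nu+\ell+2]\subset[z_\nu/2,\,2z_\nu],$$
and an interval $[v/R,v]$ meets at most one late $J_\nu$. Apply this with $v=\max_\Xi|A_k|$. By Lemma 3.2(i), there is a late window $\nu_k$ such that $A_k(\mathbf x)$ lies in no other late $J_\nu$, except at $d$ nodes or fewer.

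There are at most $\ell$ values $A_k(\mathbf x)$, and each lies in at most one late $J_\nu$. So for some $j\in\{1,\dots,\ell+1\}$, none of the distances $|A_k(\mathbf x)-z_\nu|$ with late $\nu$ lies in $(j,j+1)$. Put
$$\widetilde W=W+\sum_{\nu>\nu^*}T_{\nu,j},\qquad\Xi_k=\{\mathbf x\in\Xi:|A_k(\mathbf x)-z_{\nu_k}|\le j\}.$$
The tails of all late windows are now part of $\widetilde W_0$, while $\widetilde W_\nu=W_\nu$ for $\nu\ge1$. Outside a set of at most $dn$ nodes,
$$g=\sum_{k=1}^na_k\Big[\Big(\sigma_{\log}+\sum_{\nu\le\nu^*}\widetilde W_\nu\Big)\circ A_k+\mathbf 1_{\Xi_k}\,\widetilde W_{\nu_k}\circ A_k\Big].\tag{4.1}$$

*An unused scale.* Let $y_k=z_{\nu_k}^2(A_k-z_{\nu_k})$. The $n+1$ intervals $(\eta,2R\eta]$, $\eta\in\mathcal E_{d,n}$, are disjoint. Choose one that contains none of the numbers $\max_\Xi|y_k|$. If this maximum is at most $\eta$, call $k$ *inner*. Then $\Xi_k=\Xi$ and $\zeta(|y_k|/\eta)=1$ on $\Xi$. For every other $k$, Lemma 3.2(i) shows that $\zeta(|y_k|/\eta)$ vanishes at all but at most $d$ nodes.

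*Moving the shares.* For each $G\ge\ell$, let $B_G$ consist of $h$ windows of $G$ that occur least often among $\nu_1,\dots,\nu_n$. Write $Z_G=Z_G^{B_G,\eta}$. Then
$$\widetilde W=H_\ell+U+\sum_{G\ge\ell}Z_G,\qquad U=\sum_{i>\ell}F_i+\sum_{G\ge\ell}(S_G-Z_G)+\sum_{\nu>\nu^*}T_{\nu,j}.$$
Each of the three series in $U$ has balanced terms and norm at most $\beta_\ell/3$. Formula (4.1) evaluates $U$ at no more than $\ell(\ell+2)\le q$ points. By Lemma 3.1, we may replace $U$ by some $U'\in\mathcal F_\ell$ with $\|U'\|_\ell\le C_\ell\beta_\ell$. The contribution of $\sigma_{\log}$ and $H_\ell+U'$ to (4.1) has the form $g_1+g_2$.

*The remainder.* The families $Z_G$ contribute only through neurons with $\nu_k=(G,i)\in B_G$. Such a neuron contributes a multiple of $\mathbf 1_{\Xi_k}\zeta(|y_k|/\eta)\,p_i^{B_G}(y_k)$. If $k$ is not inner, this changes at most $d$ further nodes. All exceptional nodes are accounted for by $g_5$. If $k$ is inner, the contribution is a ridge polynomial of degree less than $m$, where $(s,m)$ is the type of $G$. Those with $m\le M_0$ add up to $g_3$.

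It remains to count the contributions with $m>M_0$. If a window of $B_G$ is used, then so are all $Q-h$ other windows of $G$. Hence
$$m^{\kappa_s}\le Q/2\le Q-h<n .$$
This gives $m<n^{1/\kappa_1}$. Together with $m>M_0$, it also gives $s<d$, and so $\gamma_s\ge\gamma_d$. If $n_G$ of the $\nu_k$ belong to $G$, then by (3.1) at most
$$n_G\,h/Q\le\tfrac12n_G\,m^{-\gamma_s}\le\tfrac12n_G\,M_0^{-\gamma_d}$$
of them belong to $B_G$. Since $\sum_Gn_G\le n\le M_0^{\kappa_d}$, there are at most $M_0^{d-1}/2$ such ridge polynomials. They form $g_4$. ∎

To avoid a logarithm for $\kappa_d<d$, we need a sign count that distinguishes two kinds of variables. Let $\operatorname{sgn}t=1$ for $t>0$, and $\operatorname{sgn}t=-1$ otherwise.

**Lemma 4.2 (Sign Vectors).** *Let $N$ polynomials in $(\boldsymbol\xi,\boldsymbol\xi')\in\mathbb R^k\times\mathbb R^l$ have degree at most $a\ge1$ in $\boldsymbol\xi$ and at most $b\ge1$ in $\boldsymbol\xi'$, where $1\le k+l\le N$. Then they take at most*
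$$2\,b^l\Big(\frac{8e(a+1)N}{k+l}\Big)^{k+l}$$
*different sign vectors.*

*Proof.* By Warren [17, Theorem 2], the complement of the zero sets of $N'\ge v$ polynomials of degree at most $b'$ in $v$ variables has at most $2(4eb'N'/v)^v$ components.

Choose a point for each sign vector. After rescaling, these points have $\boldsymbol\xi\in(-1,1)^k$. Subtract a small positive constant from the polynomials, so that the signs at these points are kept and no value is zero. Substitute $\xi_i=\mathrm T_b(t_i)$, where $\mathrm T_b$ is the Chebyshev polynomial, and add the $k$ polynomials $1-\mathrm T_b(t_i)^2$ to the list. There are now at most $2N$ polynomials of degree at most $(a+1)b$. Each chosen point has $b^k$ preimages, and all preimages of all chosen points lie in different components. Divide Warren's bound by $b^k$. ∎

**Lemma 4.3 (A Missing Sign Vector).** *If $\Gamma$ is large enough in terms of $d$, $\Gamma_0$ and $\kappa_1$, then $\Sigma_{d,n}(H_\ell)\ne\{-1,1\}^N$.*

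*Proof.* We count the vectors $(\operatorname{sgn}\Lambda_\mu(g))_\mu$ of model functions. First fix the following discrete data: the support of $g_5$, the sets $\Xi_k$, the blocks containing the $\tau_{\nu_k}$, and those $\nu_k$ that belong to groups $G<\ell$. The number of blocks and of such windows is polynomially bounded. So is the number of possible $\Xi_k$, as they are determined by an arrangement of $2|\Xi|$ hyperplanes in $\mathbb R^{d+1}$. This gives at most $n^{Cn}$ cases.

Following [1], we describe an affine function $A(\mathbf x)=\mathbf w\cdot\mathbf x+c$ by the variables $e^{A(-1,\dots,-1)}$ and $e^{w_i/K'}$. At each node, $e^{A(\mathbf x)}$ is a monomial of degree at most $1+2dK'$ in them. The centers occurring in $g_1$ are integers less than $\ell$. In each case, $H_\ell^\flat(\tau_{\nu_k},u)$ is a fixed polynomial in $(\tau_{\nu_k},u)$ of degree less than $k_\ell$. Hence the values of $g_1+g_2$ are rational functions of $l=(3d+8)n$ variables: those describing $A_k$ and $A_k'$, together with $a_k$, $a'_k$ and $\tau_{\nu_k}$. They have a common positive denominator, and all degrees are polynomially bounded.

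We treat $g_4$, which is zero for $d=1$, as in [8]. For $|\mathbf w|=1$, the integral of $\pi_\mu$ over the slice $\mathbb B\cap\{\mathbf w\cdot\mathbf x=t\}$ equals $(1-t^2)^{(d-1)/2}$ times a polynomial in $t$ of degree at most $M$. Replace each ridge profile by its orthogonal projection to degree $M$ for this weight. By Lemma 3.2(ii), no $\Lambda_\mu$ changes. Regard the coefficients of the profile and the powers $w_i^j$, $j\le M$, as independent variables. The values of $g_3+g_4+g_5$ are then polynomials of degree at most $d+1$ in
$$k\le(M_0+1)^d+\big\lfloor M_0^{d-1}/2\big\rfloor(d+1)(M+1)+2dn$$
further variables.

We have $k+l\le CN/\Gamma$ and $n\log_2n\le N/\Gamma$. After clearing the denominator, Lemma 4.2 bounds the total number of sign vectors by $2^{CN\log\Gamma/\Gamma}$, where $C$ does not depend on $\Gamma$. For large $\Gamma$, this is at most $2^{N/10}$.

Every element of $\Sigma_{d,n}(H_\ell)$ differs from one of these vectors in fewer than $N/4$ places. A Hamming ball of this radius has at most $2^{0.82N}$ elements. Hence $|\Sigma_{d,n}(H_\ell)|\le2^{0.92N}$. ∎

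*Proof of Theorem 2.2(b).* Since $\mathcal M_n$ is invariant under affine subst: of the variables, we may assume $[-2,2]^d\subset\Omega$. Choose $\mathbf b\notin\Sigma_{d,n}(H_\ell)$. By Lemma 4.1 and (3.7), every $g\in\mathcal M_n$ satisfies
$$b_\mu\Lambda_\mu(g)\le0\quad\text{for at least }N/4\text{ indices }\mu.\tag{4.2}$$
Put
$$f_n=\sum_\mu b_\mu\chi_\mu,\qquad \pi=\sum_\mu b_\mu\pi_\mu,\qquad c_0=\int\chi^2 .$$
In the following estimates, $C$ depends only on $d$.

Let $g\in\mathcal M_n$ and $\delta=\|f_n-g\|_{L^1(\Omega)}$. The cubes $\mathbf x+[0,1/K]^d$, $\mathbf x\in\Xi$, overlap at most $2^d$ times. So some $\mathbf v\in[0,1/K]^d$ satisfies
$$K^{-d}\sum_{\mathbf x\in\Xi}|(g-f_n)(\mathbf x+\mathbf v)|\le2^d\delta .$$
The function $\tilde g=g(\cdot+\mathbf v)$ belongs to $\mathcal M_n$. By (3.6) and $L/K\le1/\Gamma_0$,
$$K^{-d}\sum_{\mathbf x\in\Xi}|\tilde g(\mathbf x)-\pi(\mathbf x)|\le C(\delta+1/\Gamma_0).$$
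Also, $\sum_\mu|\pi_\mu|\le C$, $\Lambda_\mu(\pi)=\int_{\mathbb B}\pi_\mu\pi$ and $\int\chi_\mu f_n=b_\mu c_0/N$. Using (3.6) again, we obtain
$$\sum_\mu\big|\Lambda_\mu(\tilde g)-b_\mu c_0/N\big|\le C(\delta+1/\Gamma_0).$$
By (4.2), the left side is at least $c_0/4$. We fix $\Gamma_0\ge d$ with $C/\Gamma_0\le c_0/8$, and then $\Gamma$ as in Lemma 4.3. It follows that
$$E(\mathcal M_n,f_n)_{1,\Omega}\ge c>0,\qquad\|f_n\|_\infty\le1,\qquad\|f_n\|_{C^r}=O(L^r)=O(\varphi_d(n)^{-r}).\tag{4.3}$$
Normalizing $f_n$ proves (b) for $n\ge\Gamma$. Smaller $n$ follow by monotonicity. ∎

*Proof of Theorem 2.2(c).* We use the non-linear uniform boundedness principle [3, Theorem 3.1] in the following form. Let $\varphi$ decrease strictly to $0$, with $\varphi(\lambda x)=O(\varphi(x))$ for each $0<\lambda<1$. Let $h_n\in C(\overline\Omega)$ be uniformly bounded and satisfy, for large $n$,
$$\omega_r(h_n,\delta)_{\infty,\Omega}\le C\min\{1,\delta^r/\varphi(n)\},\qquad E(\mathcal M_{4n},h_n)_{1,\Omega}\ge c>0 .$$
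Then, for each $\omega$ as in (c), some $f_\omega\in C(\overline\Omega)$ has $\omega_r(f_\omega,\delta)_{\infty,\Omega}=O(\omega(\delta^r))$ and $E(\mathcal M_n,f_\omega)_{1,\Omega}\ne o(\omega(\varphi(n)))$.

By (4.3), the hypotheses hold for $\varphi=\varphi_d^r$ and $h_n=f_{4n}$. ∎

## 5 Conclusions

Conditions (2.3) describe all Jackson exponents of single hidden layer networks with regular activation functions. Requiring analyticity, monotonicity, sigmoid shape or closeness to the logistic function adds no restriction.

For the function of Theorem 2.2 and $0<\alpha<r$, the worst case error on the class $\omega_r(f,\delta)_{p,\Omega}=O(\delta^\alpha)$ has the exact order $n^{-\alpha/\kappa_d}$ whenever $\kappa_d<d$. If $\kappa_d=d$, a logarithmic gap remains, the same one as for the logistic function in [4, 9]. We have not closed this gap for either function.

Sharpness of the exponent $d$ is inherited by all lower dimensions, but it need not extend to any higher one. The passage from the univariate counterexamples of [3] to the multivariate ones of [4] therefore depends on specific properties of the logistic function, and no general transfer theorem can replace it.

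Our activation function is not explicit, and the networks use very large weights. It would be interesting to know whether $\kappa_d(\sigma)-d$ can depend on $d$ for an elementary activation function.
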